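\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf What Quotas Do to Hidden Attributes\\ in DPP-based Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition DPP selects a diverse summary of $k$ items while meeting exact quotas on $p$ groups. Data also have attributes that the quotas do not mention. Since quotas destroy the negative dependence of a DPP, one may fear that they make the representation of such hidden attributes erratic or skewed. We show that the harm is additive and, for quotas that the DPP already meets on average, depends only on $p$. The variance of any hidden count exceeds that of independent stratified sampling by at most $(p+1)^2$, and Hoeffding's inequality holds with $k$ replaced by $k+4p^2$. Bounds from negative dependence lose a factor of $p$ instead. Further, if the quotas are $\Delta$ seats away from the expected group counts, then the expectation of a hidden count moves by at most $p\Delta+2p^2$, however large $k$ is. Every term in these bounds is optimal up to a constant factor. The results need no assumption on the data and hold for all strongly Rayleigh distributions.
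\end{abstract}

\section{Introduction}
Whoever designs a fair summary has to decide which attributes to protect, and some are always left out. Labels may be missing, or the relevance of an attribute may come to light only after the summary is in use. It is then important to know whether enforcing fairness for one attribute has damaged the representation of another.

Celis, Keswani, Straszak, Deshpande, Kathuria and Vishnoi \cite{CKS18} proposed the \emph{partition DPP}, or $P$-DPP, as a distribution over fair and diverse summaries. It is a determinantal point process on sets of size $k$ (a $k$-DPP), conditioned on taking a prescribed number of items from each of $p$ groups. In their image experiment the quotas concern gender, while profession is left free. They observe that this omission seems to do no harm. We ask whether a theorem lies behind the observation: \emph{how much can exact quotas distort an attribute that they do not constrain?}

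There is reason for concern. In a $k$-DPP the items are negatively correlated, so the number of selected items of any type has variance at most its mean. With quotas, choosing one item can force a replacement in a second group, which forces one in a third, and so on. Items in different groups can become perfectly positively correlated. Negative correlation survives inside each group, which bounds the variance by $p$ times the mean, and no multiplicative bound of smaller order is true. This leaves open whether a summary of size $k$ can be as noisy as an independent sample of size $k/p$, even for $k$ much larger than $p$.

We show that it cannot. Our main result (Theorem~\ref{thm:var}) is that quotas add at most $(p+1)^2$ to the variance of independent stratified sampling. Hoeffding and Bernstein inequalities with the same additive correction follow, as does a bound for vector-valued attributes. Hence for $k\gg p^2$ the $P$-DPP enjoys the worst-case guarantee of independent sampling, with the same leading constant. Our second result (Theorem~\ref{thm:mean}) concerns systematic error. If the $k$-DPP meets the quotas on average, then enforcing them exactly changes the expectation of every hidden count by at most $2p^2$. This holds even though the two distributions may be almost mutually singular. Section~\ref{sec:examples} gives datasets showing that both $p^2$ terms are necessary.

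The variance bound rests on two observations. We have no negativity statement for the covariances between groups at the given quotas. We do get one if the covariance of groups $i$ and $j$ is evaluated after giving each of them one extra seat, because all these covariances are then read off a single quadratic form. Moreover, one extra seat changes a covariance by at most $1/2$, although the covariance itself may be of order $k$.

\subsection{Related Work}
Hidden attributes were examined experimentally in \cite{CDKV16,CKS18}. Chen and Liu \cite{CL26} have since given polynomial-time approximate counting and sampling for a class that includes all $P$-DPPs. Our results concern the $P$-DPP itself, and not a particular sampler.

DPPs are strongly Rayleigh \cite{BBL09}, and Pemantle and Peres \cite{PP14} proved concentration for that class. Combining their theorem with Gurvits's lower bound on the probability of meeting the quotas \cite{Gur15} bounds deviations under a $P$-DPP by $O(\sqrt{pk\log k})$. For counts we obtain $O(\sqrt k+p)$. The closest work on correlations under quotas is by Alimohammadi, Anari, Shiragur and Vuong \cite{AASV21}. For constant $p$ they prove sector-stability and bounded influences, which give multiplicative variance bounds. We use their idea of following zeros in sectors through a conditioning, but for only two groups at a time. We also use the fact, going back to Bapat \cite{Bap88}, that a positive symmetric matrix with one positive eigenvalue has a conditionally negative semidefinite entrywise logarithm.

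For a single size constraint, inclusion probabilities before and after conditioning were compared by H\'ajek \cite{Haj64} for independent sampling, and by Barthelm\'e, Amblard and Tremblay \cite{BAT19} for DPPs. Theorem~\ref{thm:mean} is a non-asymptotic comparison for any number of constraints. Random $0/1$ matrices with given margins are another special case of our setting. For these, Barvinok \cite{Bar10} proved a law of large numbers for general margins, and Isaev and McKay \cite{IM18} proved sharp concentration for tame margins. We know of no earlier additive bound for $P$-DPPs.

\section{Our Model}\label{sec:model}
The dataset $X$ has $m$ items and is partitioned into groups $X_1,\dots,X_p$, where $p\ge2$. For $S\subseteq X$ let $K_i(S)=|S\cap X_i|$ and $K=(K_1,\dots,K_p)$. The quotas are positive integers $\bk=(k_1,\dots,k_p)$ with sum $k$, and $\cB=\{S:K(S)=\bk\}$ is the family of fair sets.

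\begin{definition}{\bf ($k$-DPP and $P$-DPP \cite{CKS18})}
Let $V_S$ be the matrix whose rows are the feature vectors of the items of $S$. The $k$-DPP is the distribution $q(S)\propto\det(V_SV_S^\top)$ on sets of size $k$. If $q(\cB)>0$, the $P$-DPP is $q^\star=q(\,\cdot\mid\cB)$.
\end{definition}

\begin{definition}{\bf (Hidden Attribute)}
A hidden attribute is any function $f:X\to[0,1]$. We write $f(S)=\sum_{x\in S}f(x)$ and $f_i(S)=f(S\cap X_i)$.
\end{definition}

\noindent
For example, if $f$ is the indicator of a class $Y$, then $f(S)=|S\cap Y|$. Our benchmark has the same quotas and the same expectations as $q^\star$, but no dependence.

\begin{definition}{\bf (Stratified Variance)}
Let $\pi_x=q^\star(x\in S)$. From each $X_i$ draw $k_i$ items independently, with replacement, with probabilities $\pi_x/k_i$. The sum of $f$ over the draws has variance
\[
T(f)=\sum_{i=1}^p\ \min_{c\in\R}\sum_{x\in X_i}\pi_x\,(f(x)-c)^2 .
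\]
\end{definition}

\noindent
Taking $c=1/2$ gives $T(f)\le k/4$, and taking $c=0$ gives $T(f)\le\E_{q^\star}f(S)$.

\subsection{Strongly Rayleigh Distributions}
A polynomial is \emph{stable} if it has no zero with all variables in the open upper half-plane. A distribution $q$ is \emph{strongly Rayleigh} if $g(z)=\sum_Sq(S)\prod_{x\in S}z_x$ is stable. Every $k$-DPP is strongly Rayleigh \cite{BBL09}, and this is the only property we use. In all our theorems, $q$ is any strongly Rayleigh distribution on sets of size $k$ with $q(\cB)>0$, and $q^\star=q(\,\cdot\mid\cB)$. We rely on the following published facts.

\begin{itemize}
\item[(F1)] Each of these operations turns a stable polynomial into a stable polynomial or zero: rescaling a variable by a positive number, identifying variables, setting a variable to a real number, and differentiating in a nonnegative direction. Hence so does taking the coefficient of a given power of one variable \cite{Wag11}.
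\item[(F2)] The homogenization of a stable polynomial with nonnegative coefficients is stable \cite{BBL09}. In particular, $G(z_0,z)=\sum_Sq(S)z_0^{m-|S|}\prod_{x\in S}z_x$ is stable.
\item[(F3)] A stable quadratic form with nonnegative coefficients has exactly one positive eigenvalue \cite{COSW04}.
\item[(F4)] A homogeneous stable $h(x,y,w)$ with nonnegative coefficients and $h(1,1,1)=1$ equals $\det(xA+yB+wC)$ for some real positive semidefinite $A,B,C$ with $A+B+C=I$. This is a form of the Helton--Vinnikov theorem \cite{HV07,LPR05}.
\item[(F5)] If $W$ is a sum of independent Bernoulli variables and $r\le\E W$ is an integer, then $\Prob(W=r)\ge\Prob(W=r-1)$ \cite{Dar64,Sam65}.
\end{itemize}

\subsection{Reduction to Full Support}\label{sec:smooth}
Our proofs vary the quotas, so we first make nearby quotas feasible. Add to each group two items that are never selected, with $f=0$ on them. For $0<\eps<1$ let $q_\eps(S')\propto\sum_Sq(S)\eps^{|S\triangle S'|}$. Its generating polynomial is proportional to
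\[
\prod_x(1+\eps z_x)\cdot g\Big(\Big(\frac{z_x+\eps}{1+\eps z_x}\Big)_{x\in X}\Big).
\]
This is stable, since the M\"obius map in it preserves the upper half-plane. As $\eps\to0$ we have $q_\eps\to q$ and $q_\eps(\,\cdot\mid\cB)\to q^\star$, and our inequalities pass to the limit.

In the proofs and lemmas we therefore assume that $q$ is strongly Rayleigh, that $q(S)>0$ for \emph{every} $S\subseteq X$, and that $|X_i|\ge k_i+2$. For an integer vector $a$ with $0\le a_i\le|X_i|$, the symbols $\E_a$, $\Var_a$ and $\Cov_a$ refer to $q$ conditioned on $K=a$. The $i$-th unit vector is $e_i$.

\section{Fluctuations of Hidden Attributes}

\subsection{The Variance Guarantee}

\begin{theorem}[Variance Guarantee]\label{thm:var}
For every hidden attribute $f$,
\[
\Var_{q^\star}f(S)\le T(f)+(p+1)^2
\qquad\text{and}\qquad
\Var_{q^\star}f(S)\le\frac k4+p^2 .
\]
\end{theorem}

\noindent
The proof needs two lemmas, which are proved in Sections~\ref{pf:neg} and~\ref{pf:seat}. Put
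\[
T_i(a)=\min_{c\in\R}\ \E_a\sum_{x\in S\cap X_i}(f(x)-c)^2,
\]
so that $T(f)=\sum_iT_i(\bk)$.

\begin{lemma}[Negativity at Shifted Quotas]\label{lem:neg}
For every $f:X\to\R$,
\[
\sum_{i,j=1}^p\Cov_{\bk+e_i+e_j}(f_i,f_j)\le\sum_{i=1}^pT_i(\bk+2e_i).
\]
\end{lemma}

\begin{lemma}[One Extra Seat]\label{lem:seat}
Let $f:X\to[0,1]$, let $j\ne i$, and suppose $a_i<|X_i|$. Then
\begin{enumerate}
\item[(a)] $0\le\E_{a+e_i}f_i-\E_af_i\le1$;
\item[(b)] $|\Var_{a+e_i}f_i-\Var_af_i|\le1/4$;
\item[(c)] $|\Cov_{a+e_i}(f_i,f_j)-\Cov_a(f_i,f_j)|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Write $\Var_\bk f(S)=\sum_{i,j}\Cov_\bk(f_i,f_j)$. In the term $(i,j)$, pass from $\bk$ to $\bk+e_i$ and then to $\bk+e_i+e_j$. By Lemma~\ref{lem:seat}, this changes the term by at most $1$ if $i\neq j$, and by at most $1/2$ if $i=j$. Lemma~\ref{lem:neg} now gives
\[
\Var_\bk f(S)\le\sum_iT_i(\bk+2e_i)+p(p-1)+\frac p2 .
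\]
Since $T_i(\bk+2e_i)\le(k_i+2)/4$, the second inequality follows.

For the first, let $c_i\in[0,1]$ attain the minimum in $T_i(\bk)$. Applying Lemma~\ref{lem:seat}(a) twice to the attribute $(f-c_i)^2$ gives $T_i(\bk+2e_i)\le T_i(\bk)+2$. The variance is therefore at most $T(f)+p^2+3p/2$.
\end{proof}

\subsection{Tail Bounds and Vector Attributes}

\begin{corollary}[Hoeffding and Bernstein under Quotas]\label{cor:tail}
Let $f$ be a hidden attribute, $\mu=\E_{q^\star}f(S)$ and $\nu=\mu+(p+1)^2$. For all $t\ge0$,
\[
q^\star\big(|f(S)-\mu|\ge t\big)\le2\min\Big\{\exp\Big(-\frac{2t^2}{k+4p^2}\Big),\ \exp\Big(-\frac{t^2}{2\nu+2t/3}\Big)\Big\}.
\]
\end{corollary}

\begin{proof}
Let $\Lambda(\lambda)=\log\E_{q^\star}e^{\lambda f(S)}$. By (F1), the distribution proportional to $q(S)e^{\lambda f(S)}$ is strongly Rayleigh for every real $\lambda$. Applied to it, Theorem~\ref{thm:var} gives
\[
\Lambda''\le k/4+p^2\qquad\text{and}\qquad\Lambda''\le\Lambda'+(p+1)^2 .
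\]
The first inequality yields $\Lambda(\lambda)-\lambda\mu\le(k+4p^2)\lambda^2/8$. The second says that $e^{-\lambda}(\Lambda'(\lambda)+(p+1)^2)$ is nonincreasing. This function equals $\nu$ at $0$, so integration gives $\Lambda(\lambda)-\lambda\mu\le\nu(e^\lambda-1-\lambda)$ for both signs of $\lambda$. These are the Gaussian and Poisson bounds on the moment generating function, and Markov's inequality gives the stated tails.
\end{proof}

\noindent
Summaries are often used to estimate a mean feature vector. For $\Phi:X\to\R^d$ write $\Phi(S)=\sum_{x\in S}\Phi(x)$, and let $T(\Phi)$ be the sum of the stratified variances of its coordinates. The correction does not grow with $d$.

\begin{corollary}
If $\|\Phi(x)\|_2\le1$ for all $x$, then $\E_{q^\star}\|\Phi(S)-\E_{q^\star}\Phi(S)\|_2^2\le T(\Phi)+12p^2$.
\end{corollary}

\begin{proof}
Consider the bilinear form $R_{ij}(f,f')=\Cov_\bk(f_i,f'_j)-\Cov_{\bk+e_i+e_j}(f_i,f'_j)$. It is unchanged when constants are added to $f$ or $f'$. For $f,f'$ with values in $[-1,1]$, Lemma~\ref{lem:seat} gives $|R_{ij}(f,f')|\le4$ when $i\ne j$. It also gives $|R_{ii}(f,f)|\le2$, and hence $|R_{ii}(f,f')|\le4$ by polarization.

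Grothendieck's inequality, whose real constant is less than $2$ \cite{Kri79}, bounds the sum of $R_{ij}(f,f)$ over the coordinates $f$ of $\Phi$ by $8$. Now sum Lemma~\ref{lem:neg} over the coordinates. As before, apply Lemma~\ref{lem:seat}(a) twice to $\|\Phi-c_i\|_2^2/4$, where $c_i$ is the minimizing center for group $i$. The result is $T(\Phi)+8p+8p^2\le T(\Phi)+12p^2$.
\end{proof}

\noindent
These bounds also apply outside summarization. Consider a uniformly random $n\times n$ matrix with $0/1$ entries, arbitrary feasible margins and any set of forbidden positions. The column constraints give a product of elementary symmetric polynomials, which is stable, and the rows are the groups. So the number of ones in any set of positions has variance at most $5n^2/4$, with the corresponding Gaussian tail.

\section{Price of Fairness for Hidden Attributes}
We turn to the systematic effect of quotas. The price of fairness of \cite{CKS18} is $D_{KL}(q^\star\|q)=-\log q(\cB)$. It can tend to infinity with $k$ even for two groups whose expected counts equal their quotas. The effect on a hidden attribute is governed by a different quantity.

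\begin{definition}{\bf (Seat Distance)}
The seat distance of the quotas from $q$ is $\Delta=\frac12\sum_{i=1}^p|k_i-\E_qK_i|$.
\end{definition}

\begin{theorem}[Bias Guarantee]\label{thm:mean}
For every hidden attribute $f$,
\[
\big|\E_{q^\star}f(S)-\E_qf(S)\big|\le p\Delta+2p^2 .
\]
Equivalently, $\frac12\sum_{x\in X}|q^\star(x\in S)-q(x\in S)|\le p\Delta+2p^2$.
\end{theorem}

\noindent
To \emph{reweight} a distribution is to multiply it by $e^{\langle\theta,K(S)\rangle}$ and normalize. For a DPP this rescales the feature vectors group by group, and it leaves $q^\star$ unchanged. The smooth convex function $\theta\mapsto\log\E_qe^{\langle\theta,K-\bk\rangle}$ is at least $\log q(\cB)$. Its gradient, and hence $\Delta$, can therefore be made arbitrarily small by reweighting. Thus, up to $2p^2$, exact quotas have the same effect on every hidden attribute as a rescaling of the groups.

The proof alternates between imposing one quota and reweighting the other groups. The next two lemmas, proved in Sections~\ref{pf:one} and~\ref{pf:flow}, control these steps.

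\begin{lemma}[Imposing One Quota]\label{lem:one}
Let $W,U$ be nonnegative integer random variables such that $\E[x^Wy^U]$ is a stable polynomial. Then $\Cov(W,U)\le0$. If $r=\E W$ is an integer, then $|\E[U\mid W=r]-\E U|\le1$.
\end{lemma}

\begin{lemma}[Reweighting]\label{lem:flow}
Let $(N_v)_v$ be counts with a homogeneous stable generating polynomial, two of which are $N_+$ and $N_-$. Tilt their law by $\exp(\sum_v\theta_v(\tau)N_v)$, where $\theta$ is a smooth path with $\theta_+=\theta_-$. Let $b(\tau)$ list the mean of $N_++N_-$ and the means of all the other counts. Then
\[
\Big|\frac{d}{d\tau}\E N_+\Big|\le\frac12\|b'(\tau)\|_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
We work with full support, as in Section~\ref{sec:smooth}. Set $K_0=m-|S|$ and $k_0=m-k$, and include the index $0$ in the sum defining $\Delta$. The extra term vanishes as $\eps\to0$.

It suffices to show that the mean of each $f_i$ changes by at most $\Delta+2p-1$. Relabel the groups so that $i=p$. Since $f=\int_0^1\one_{\{f>t\}}\,dt$, we may assume that $f_p(S)=N_+:=|S\cap Y|$ for some $Y\subseteq X_p$. Put $N_-=K_p-N_+$.

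Fix $0\le r\le p-1$ and condition $q$ on $K_1=k_1,\dots,K_r=k_r$. After any reweighting, the counts
\[
K_0,\ K_{r+1},\dots,K_{p-1},\ N_+,\ N_-
\]
have a homogeneous stable generating polynomial, by (F1) applied to $G$. The vector $(K_{r+1},\dots,K_p)$ takes every integer value in its box. By the standard theory of exponential families \cite{BN78}, the map from $(\theta_{r+1},\dots,\theta_p)$ to its mean is a diffeomorphism onto the interior of the box. Let $\rho_r$ be the reweighting with mean $(k_{r+1},\dots,k_p)$. Under $\rho_r$ we also have $\E K_0=k_0$.

We can join any two reweightings by a path along which the mean moves in a straight line. By Lemma~\ref{lem:flow}, their values of $\E N_+$ differ by at most half the $\ell_1$ distance between their means of $(K_0,K_{r+1},\dots,K_p)$. In particular, $|\E_qN_+-\E_{\rho_0}N_+|\le\Delta$.

Now let $r\le p-2$ and condition $\rho_r$ on $K_{r+1}=k_{r+1}$. By Lemma~\ref{lem:one}, the mean of $N_+$ changes by at most $1$. So does the mean of $\sum_{l\in L}K_l$, for every $L\subseteq\{0,r+2,\dots,p\}$. The changes in the means of $K_0,K_{r+2},\dots,K_p$ add up to zero, so half their $\ell_1$ norm is at most $1$. Reweighting to $\rho_{r+1}$ therefore changes $\E N_+$ by at most $1$ more. Hence $|\E_{\rho_r}N_+-\E_{\rho_{r+1}}N_+|\le2$.

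Finally, conditioning $\rho_{p-1}$ on $K_0=k_0$ gives $q^\star$, because the weights are constant on $\cB$. By Lemma~\ref{lem:one} this changes $\E N_+$ by at most $1$. The total change is at most $\Delta+2(p-1)+1$.
\end{proof}

\section{Worst-Case Datasets}\label{sec:examples}
Our examples are $k$-DPPs built from multigraphs whose vertices are the groups. Each edge has its own standard basis vector $e$ and contributes two items, $\sqrt\eta\,e$ and $\sqrt{1-\eta}\,e$, one to the group at each end. Unless stated otherwise, $\eta=1/2$. We take $k$ to be the number of edges. The $k$-DPP then chooses one end of every edge independently, with probabilities $\eta$ and $1-\eta$.

\subsection{The Variance Guarantee Is Tight}
Given any quotas, take a directed cycle through the $p$ groups and add $k_i-1$ loops at group $i$. Let $Y$ contain the head of every cycle edge and one end of every loop. A fair set has exactly one cycle item in each group, so it takes either all the heads or all the tails. For $f=\one_Y$ we get $T(f)=k/4$ and
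\[
\Var_{q^\star}f(S)=\frac{p^2}4+\frac{k-p}4=T(f)+\frac{p(p-1)}4 .
\]
Thus the leading terms in Theorem~\ref{thm:var} are exact, and the corrections are within a factor $4+o(1)$ of optimal as $p\to\infty$. For $k=p$ the variance is $p\,T(f)$, so any multiplicative bound must lose a factor of $p$. The alternating cycle is a familiar obstacle in rounding; see, e.g., \cite{AS26}.

\subsection{The Bias Guarantee Is Tight}
Take a path of groups $v_0,\dots,v_\ell$ with $2M$ parallel edges between consecutive groups. Let $Y$ contain the end nearer to $v_0$ of each of these edges, so that $\E_q|S\cap Y|=\ell M$.

For the term $p\Delta$, let $\ell=p-1$ and take the quotas $M+\Delta,2M,\dots,2M,M-\Delta$, for an integer $0\le\Delta<M$. The seat distance is $\Delta$, and every fair set has $|S\cap Y|=\ell(M+\Delta)$. The mean moves by $(p-1)\Delta$.

For the term $p^2$, let $\ell$ be even and add $\ell$ small groups, so that $p=2\ell+1$. Each small group has one edge to $v_0$, which it receives with probability $1/2$. It also has two edges to $v_\ell$, each of which it receives with probability $1/4$. All expected counts are integers, and we take them as the quotas, so $\Delta=0$. In particular, each small group has quota $1$, and $v_0$ has quota $M+\ell/2$.

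Let $J$ be the number of small groups that receive their edge to $v_0$. In a fair set, each link of the path contributes $M+J-\ell/2$ items to $Y$. Under $q$, a small group receives only its edge to $v_0$ with probability $9/32$. It receives exactly one edge to $v_\ell$ and nothing else with probability $6/32$. Hence
\[
q^\star(J=j)\ \propto\ \binom\ell j3^j2^{\ell-j}\binom{2M}{M+j-\ell/2}^{\ell}.
\]
As $M\to\infty$, the law of $J$ tends to $\mathrm{Binomial}(\ell,3/5)$. The shift in the mean of $|S\cap Y|$ therefore tends to $\ell(3\ell/5-\ell/2)=(p-1)^2/40$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:neg}}\label{pf:neg}
\begin{proof}
Take the homogeneous part of $g$ of degree $k+2$ and apply $\prod_i(\sum_{x\in X_i}\partial_x)^{k_i}$ to it. By (F1) and (F2), the result is a stable quadratic form. Up to a positive factor, its Hessian is the bilinear form
\[
B(y,y')=\sum_{x\ne x'}y_xy'_{x'}\sum_{\substack{S\ni x,x'\\ K(S\setminus\{x,x'\})=\bk}}q(S).
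\]

Fix $i,j$, possibly equal. Draw $S$ from $q$ conditioned on $K=\bk+e_i+e_j$. Then draw a uniformly random ordered pair of distinct items $x\in S\cap X_i$ and $x'\in S\cap X_j$. Let $H_{ij}=\Cov(f(x),f(x'))$. With $y_i(s)=(1+sf)\one_{X_i}$, the value $B(y_i(s),y_j(t))$ is a positive constant times $\E[(1+sf(x))(1+tf(x'))]$. Therefore
\[
H_{ij}=\partial_s\partial_t\log B(y_i(s),y_j(t))\big|_{s=t=0}.
\]

By (F3), we can write $B(y,y')=L(y)L(y')-\langle Ry,Ry'\rangle$ for a linear functional $L$ and a linear map $R$. For small $s$ we have $B(y_i(s),y_i(s))>0$, so $w_i(s)=Ry_i(s)/L(y_i(s))$ is defined and has norm less than $1$. Expanding the logarithm,
\[
\log B(y_i(s),y_j(t))=\log|L(y_i(s))|+\log|L(y_j(t))|-\sum_{r\ge1}\frac1r\big\langle w_i(s)^{\otimes r},w_j(t)^{\otimes r}\big\rangle .
\]
The series and its derivatives converge uniformly near $s=t=0$. Hence
\[
H_{ij}=-\sum_{r\ge1}\frac1r\big\langle(w_i^{\otimes r})'(0),(w_j^{\otimes r})'(0)\big\rangle .
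\]
So $-H$ is a sum of Gram matrices, and $H$ is negative semidefinite.

For $i\ne j$ we have $\Cov_{\bk+e_i+e_j}(f_i,f_j)=(k_i+1)(k_j+1)H_{ij}$. For $i=j$, using $H_{ii}\le0$,
\[
\Var_{\bk+2e_i}f_i=T_i(\bk+2e_i)+(k_i+2)(k_i+1)H_{ii}\le T_i(\bk+2e_i)+(k_i+1)^2H_{ii}.
\]
Sum over $i$ and $j$, and use $\sum_{i,j}(k_i+1)(k_j+1)H_{ij}\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seat}}\label{pf:seat}
\begin{proof}
We start with two observations. First, a homogeneous stable polynomial does not vanish when its variables are nonzero and their arguments lie in an interval of length less than $\pi$. Indeed, a common rotation moves them into the upper half-plane.

Second, let $\Gamma=\{z\ne0:\arg z\in[\theta,\theta']\}$ with $\theta'-\theta<\pi$, a convex set. Suppose that $P(t)=\sum_{r=0}^dc_rt^r$ has degree $d$ and that all its roots lie in $-\Gamma$. Then
\begin{equation}\label{eq:sector}
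c_r\ne0\quad(0\le r\le d)\qquad\text{and}\qquad c_r/c_{r+1}\in\Gamma\quad(0\le r<d).
\end{equation}
To see this, note that for $r<d$ the roots $-\rho$ of $P^{(r)}$ lie in $-\Gamma$, by the Gauss--Lucas theorem. So $c_r\neq0$, and $(r+1)c_{r+1}/c_r=\sum_\rho1/\rho$ lies in the complex conjugate of $\Gamma$.

\medskip\noindent\textbf{Step 1: a zero-free region.}
In $G$, for each $l\notin\{i,j\}$, identify the variables of $X_l$ and take the coefficient of the $a_l$-th power. This gives a homogeneous stable polynomial $F$ in $z_0$ and $(z_x)_{x\in X_i\cup X_j}$. By full support, every subset of $X_i\cup X_j$ appears in $F$ with a positive coefficient.

Let $u,v\in\mathbb C$, put $\alpha=|\im u|/2$ and $\beta=|\im v|/2$, and assume $\alpha+2\beta<\pi/2$. Substitute
\[
z_0=1,\qquad z_x=s\,e^{u(f(x)-1/2)}\quad(x\in X_i),\qquad z_x=t\,e^{v(f(x)-1/2)}\quad(x\in X_j).
\]
Call the result $h(s,t)$, and let $P(s)$ be the coefficient of $t^{a_j}$ in it.

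Fix $s\ne0$ with $|\arg s|<\pi-\alpha-2\beta$. The arguments of $z_0$ and of the variables of $X_i$ lie in an interval $[\theta_1,\theta_2]$ of length $\max\{2\alpha,|\arg s|+\alpha\}<\pi-2\beta$. Up to nonzero factors, the coefficients of $t^0$ and $t^{|X_j|}$ in $h$ are values of homogeneous stable polynomials in these variables. So both are nonzero.

Suppose that $t\ne0$ and that $-t$ is outside the sector $\Gamma$ with arguments $[\theta_1-\beta,\theta_2+\beta]$. Then $\arg t$ can be chosen in $(\theta_2+\beta-\pi,\ \theta_1-\beta+\pi)$. All variables of $F$ then have arguments in an interval of length less than $\pi$, so $h(s,t)\ne0$. Thus the roots of $h(s,\cdot)$ lie in $-\Gamma$, and \eqref{eq:sector} gives $P(s)\ne0$.

The same argument, with $\theta_1=\theta_2=0$, applies to the two polynomials obtained from $F$ by setting all variables of $X_i$ to zero and by differentiating in all of them. It shows that $P(0)\ne0$ and that $P$ has degree $|X_i|$. Hence every root $s$ of $P$ is nonzero and satisfies $|\arg(-s)|\le\alpha+2\beta$.

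Now apply \eqref{eq:sector} to the coefficients of $s^{a_i}$ and $s^{a_i+1}$ in $P$. Writing $Z_a(u,v)=\sum_{K(S)=a}q(S)e^{uf_i(S)+vf_j(S)}$, we find that
\[
\varphi(u,v)=\log\Big(e^{-u/2}\,\frac{Z_{a+e_i}(u,v)}{Z_a(u,v)}\Big)
\]
is holomorphic on the region $\frac12|\im u|+|\im v|<\pi/2$, with the principal logarithm. It satisfies $|\im\varphi|<\pi/2$ there, and it is real at real points.

\medskip\noindent\textbf{Step 2: Cauchy's estimate.}
The map $\zeta=2\artanh\omega$ sends the unit disc onto the strip $|\im\zeta|<\pi/2$, and its inverse is $\tanh(\zeta/2)$. For $\omega_1,\omega_2$ in the disc, put $u=\zeta_1+\zeta_2$ and $v=(\zeta_1-\zeta_2)/2$. Then
\[
\tfrac12|\im u|+|\im v|=\max\{|\im\zeta_1|,|\im\zeta_2|\}<\pi/2 .
\]
So $\chi(\omega_1,\omega_2)=\tanh\big((\varphi(u,v)-\varphi(0,0))/2\big)$ is holomorphic and bounded by $1$ on the bidisc. With all derivatives of $\varphi$ taken at the origin,
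\begin{align*}
\chi={}&\varphi_u(\omega_1+\omega_2)+\tfrac12\varphi_v(\omega_1-\omega_2)\\
&+\varphi_{uu}(\omega_1+\omega_2)^2+\varphi_{uv}(\omega_1^2-\omega_2^2)+\tfrac14\varphi_{vv}(\omega_1-\omega_2)^2+O(\|\omega\|^3).
\end{align*}
The Taylor coefficients of a function bounded by $1$ on the disc have modulus at most $1$. For $\chi(\omega,\omega)$ this gives $|2\varphi_u|\le1$ and $|4\varphi_{uu}|\le1$. The coefficient of $\omega^2$ in $\chi(\omega,\sqrt{-1}\,\omega)$ has real part $2\varphi_{uv}$, so $|2\varphi_{uv}|\le1$. The differences in (a), (b) and (c) are $\varphi_u+1/2$, $\varphi_{uu}$ and $\varphi_{uv}$ respectively, and the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{pf:one}
\begin{proof}
By (F2) and (F4), $\E[x^Wy^U]=\det(xA+yB+C)$. Choose a basis in which $A=\mathrm{diag}(\eta_1,\dots,\eta_d)$. Since $0\preceq B\preceq I-A$, we can write $B_{ll}=\gamma_l(1-\eta_l)$ with $\gamma_l\in[0,1]$. At $y=1$ the matrix $xA+yB+C$ is diagonal, so
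\[
\E[x^W]=\prod_l(1-\eta_l+x\eta_l),\qquad
\E[Ux^W]=\sum_l\gamma_l(1-\eta_l)\prod_{l'\ne l}(1-\eta_{l'}+x\eta_{l'}).
\]
Let $\xi_l$ be independent Bernoulli variables with means $\eta_l$. These identities show that the law of $W$, and the conditional mean of $U$ given $W$, are those of the pair $\big(\sum_l\xi_l,\ \sum_l\gamma_l(1-\xi_l)\big)$. In particular, $\Cov(W,U)=-\sum_l\gamma_l\eta_l(1-\eta_l)\le0$.

Now let $r=\sum_l\eta_l$ be an integer. The support of $W$ is an interval, so $\Prob(W=r)>0$. Let $\kappa_l$ be the conditional probability that $\xi_l=1$, given that the sum is $r$. Then $\sum_l\kappa_l=\sum_l\eta_l$, and so
\[
|\E[U\mid W=r]-\E U|=\Big|\sum_l\gamma_l(\eta_l-\kappa_l)\Big|\le\sum_l(\kappa_l-\eta_l)_+ .
\]
Discard the indices with $\eta_l=0$. If at most $r+1$ remain, the last sum is at most $\sum_l(1-\eta_l)\le1$.

Otherwise choose $x>1$ so that the numbers $\eta'_l=x\eta_l/(1-\eta_l+x\eta_l)\ge\eta_l$ add up to $r+1$. Replacing $\eta$ by $\eta'$ does not change $\kappa$. Under $\eta'$, the sum of all variables other than $\xi_l$ has mean at least $r$. By (F5), its probabilities satisfy $P_r\ge P_{r-1}$. Hence
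\[
\kappa_l=\frac{\eta'_lP_{r-1}}{\eta'_lP_{r-1}+(1-\eta'_l)P_r}\le\eta'_l ,
\]
and $\sum_l(\kappa_l-\eta_l)_+\le\sum_l(\eta'_l-\eta_l)=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{pf:flow}
\begin{proof}
For $u\neq v$ let $c_{uv}=-\Cov(N_u,N_v)$ under the tilted law. This is nonnegative by (F1) and Lemma~\ref{lem:one}. The counts have a constant sum, so
\[
\frac d{d\tau}\E N_u=\sum_v\Cov(N_u,N_v)\,\theta'_v=\sum_{v\ne u}c_{uv}(\theta'_u-\theta'_v).
\]
The set $L=\{u:\theta'_u\ge\theta'_+\}$ contains both $+$ and $-$. Therefore
\[
\frac d{d\tau}\E N_+\le\sum_{v\notin L}c_{+v}(\theta'_+-\theta'_v)\le\sum_{u\in L}\sum_{v\notin L}c_{uv}(\theta'_u-\theta'_v)=\sum_{u\in L}\frac d{d\tau}\E N_u .
\]
The last expression is a sum of some of the coordinates of $b'$. All the coordinates of $b'$ add up to zero, so it is at most $\frac12\|b'\|_1$. Reversing the path gives the lower bound.
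\end{proof}

\section{Conclusion and Future Work}
We have determined, up to constant factors, the worst effect of exact quotas on the mean and variance of an attribute that they do not constrain. Relative to stratified sampling, they add $O(p^2)$ to its variance. Relative to a DPP rescaled to meet the quotas on average, they move its mean by $O(p^2)$. Neither bound depends on the size of the summary or on the geometry of the data.

Three questions remain. We do not know whether the correction $p(p-1)/4$ from Section~\ref{sec:examples} is exactly the worst case. Our argument treats sums over the selected items, and it would be interesting to obtain variance $O(k+p^2)$ for all Lipschitz functions of the summary. Finally, our guarantees are for the $P$-DPP, and we have not shown that fast heuristics such as the Sample and Project algorithm of \cite{CKS18} share them.

\end{document}
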